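# The limits of kinetic energy choice in Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which targets some choice of kinetic energy makes Metropolis-adjusted leapfrog Hamiltonian Monte Carlo geometrically ergodic. For convex kinetic energies that grow comparably in all directions, the answer is an integral test. A regular super-polynomial potential $u(\|x\|)$ can be handled at small step-sizes if and only if $\int^\infty (u''/u')^3<\infty$. The boundary therefore lies at the potential $\exp(\|x\|^{2/3})$, and a single kinetic energy with bounded velocity works for every smaller exponent, step-size and trajectory length. We also find the largest permissible order of the composite gradient, which is always sublinear. Without convexity the boundary disappears. When the Hessian of the potential is bounded by an affine function of its gradient norm, a suitable kinetic energy exists if and only if the target satisfies a Poincaré inequality, and one fixed choice then always works.

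## 1 Introduction

Hamiltonian Monte Carlo samples from a density proportional to $\exp\{-U(x)\}$. Each iteration draws a momentum with density proportional to $\exp\{-K(p)\}$, follows a leapfrog approximation to the Hamiltonian flow, and applies a Metropolis test (Neal, 2011). For quadratic $K$ the reach of the method is well understood. Geometric ergodicity can hold when $U$ grows between linearly and quadratically, and it is lost for potentials such as $\|x\|^\beta$ with $\beta>2$ (Livingstone et al., 2019a; Durmus et al., 2020; Gruffaz et al., 2026).

Changing $K$ is a natural remedy (Zhang et al., 2016; Lu et al., 2017). Livingstone et al. (2019b) studied it through the composite gradient $\nabla K\circ\nabla U$. They showed that no kinetic energy gives geometric ergodicity for a heavy-tailed target, and that under regularity conditions a superlinear composite gradient also rules it out. They proposed a linear composite gradient for efficiency, a bounded velocity $\nabla K$ for robustness, and a logarithmic velocity when gradients are exponentially large. Maddison et al. (2018) developed the matching of $K$ to $U$ for optimization, and Ghosh et al. (2021) analysed a modified sampler with asymmetric momenta. Bounded velocities are now used in applications (Silva Lafaurie et al., 2026), and Power & Vasdekis (2025) give a review. These works do not determine which targets can be brought within reach by changing $K$. That is the question studied here.

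The answer depends on the sign of the energy error, which the composite gradient does not determine. A numerically stable trajectory may still gain so much energy that it is almost always rejected. A convex kinetic energy can offset this gain only if its speed keeps increasing with the force, and for a steep potential the required speed blows up at a finite distance. Theorems 1–3 turn this into a necessary and sufficient condition. Polynomial potentials such as that of the Ginzburg–Landau model lie on the favourable side, although the relativistic kinetic energy fails there. Exponential potentials lie on the other side. For the logarithm of a gamma variable, no convex kinetic energy works at any step-size or trajectory length.

The obstruction comes from convexity, which ties the size of $K$ to the size of $\nabla K$. An oscillating kinetic energy can move a large momentum while assigning it little energy. Theorem 4 shows that, over a class of potentials which includes Poisson regression, one such kinetic energy succeeds whenever any kinetic energy does, and that this happens exactly when a Poincaré inequality holds.

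### 1.1 Setup, notation and assumptions

The functions $U,K:\mathbb R^d\to[0,\infty)$ are continuously differentiable, and $K$ is even. The probability measures $\pi$ and $\nu$ have densities proportional to $e^{-U}$ and $e^{-K}$. We write $H=U+K$ and $F(x)=\|\nabla U(x)\|$, and $B_r(x)$ is the open Euclidean ball. A convex $K$ is normalized so that $K(0)=0$. It grows at least linearly, since $e^{-K}$ is integrable.

Fix a step-size $\varepsilon>0$ and a distribution $\Psi$ on $\{1,2,\dots\}$. From $x_0=x$, the algorithm draws $p_0\sim\nu$ and $L\sim\Psi$ independently and iterates

$$
q_j=p_j-\frac\varepsilon2\nabla U(x_j),\qquad x_{j+1}=x_j+\varepsilon\nabla K(q_j),\qquad p_{j+1}=q_j-\frac\varepsilon2\nabla U(x_{j+1}). \tag{1}
$$

It moves to $x_L$ with probability $\alpha=1\wedge e^{-\Delta H}$, where $\Delta H=H(x_L,p_L)-H(x_0,p_0)$, and otherwise stays at $x$. The map $(x_0,p_0)\mapsto(x_L,-p_L)$ is a volume-preserving involution, so the transition kernel $P$ is $\pi$-reversible.

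The chain is *geometrically ergodic* if $\|P^n(x,\cdot)-\pi\|_{TV}\le V(x)\rho^n$ for some $\rho<1$ and some $V$ which is finite $\pi$-almost everywhere. Write $\|f\|_\pi$ for the $L^2(\pi)$ norm and

$$
\mathcal E_\pm(f)=\iint\{f(x)\pm f(y)\}^2\,\pi(dx)P(x,dy).
$$

For a reversible kernel, geometric ergodicity implies that for some $\gamma>0$

$$
\min\{\mathcal E_-(f),\mathcal E_+(f)\}\ge\gamma\|f\|_\pi^2\quad\text{for all bounded $f$ with $\pi(f)=0$}. \tag{2}
$$

The converse holds if the kernel is irreducible (Roberts & Rosenthal, 1997; Roberts & Tweedie, 2001).

A positive function $\omega$ is *slowly varying* if $\omega(sr)/\omega(r)\to1$ as $r\to\infty$, locally uniformly in $s>0$. Constants denoted by $C$ may change from line to line.

## 2 General observations

Let $D(p,q)=K(p)-K(q)-\nabla K(q)\cdot(p-q)$, and let

$$
T(x,y)=U(y)-U(x)-\tfrac12(y-x)\cdot\{\nabla U(x)+\nabla U(y)\}
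$$

be the error of the trapezoidal rule. We use two elementary facts, the second of which goes back to Roberts & Tweedie (1996).

**Proposition 1.** *(i) The energy error is*

$$
\Delta H=\sum_{j=0}^{L-1}\{T(x_j,x_{j+1})+D(p_{j+1},q_j)-D(p_j,q_j)\}. \tag{3}
$$

*(ii) If the chain is geometrically ergodic, then the mean acceptance probability $\bar\alpha(x)=E(\alpha\mid x_0=x)$ is bounded away from zero.*

**Example 1.** Take $d=1$, $U(x)=x^4/4$ and the relativistic choice $K(p)=(1+p^2)^{1/2}$. Fix $p_0$ and $L$, and let $x\to\infty$. Each step equals $-\varepsilon+O(x^{-6})$, so the trajectory is stable and heads for the mode. Up to bounded terms, $K(p_L)$ is the trapezoidal approximation to $U(x)-U(x_L)$. This is an overestimate because $U'$ is convex, and $\Delta H=L\varepsilon^3x/2+O(1)$. Hence $\bar\alpha(x)\to0$, and the chain is not geometrically ergodic for any $\varepsilon$ or $\Psi$.

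The following heuristic, which is not used in the proofs, shows how this error can be offset. Let $d=1$ and $L=1$. Write $c=K'(F)$ for the speed, $\omega=d\log c/d\log F$ for its elasticity, and $\lambda=U''/U'$. For a rapidly growing potential $U'''\approx\lambda^2F$, and (3) becomes

$$
\Delta H\approx\varepsilon Fc\left\{\frac{\varepsilon^2c^2\lambda^2}{12}-(1-\log2)\,\omega\right\}.
$$

Acceptance requires $\omega$ to be at least of order $\varepsilon^2c^2\lambda^2$. Since $d\log F=\lambda\,dx$, the function $c^{-2}$ must then decrease at a rate of order at least $\varepsilon^2\lambda^3$. A positive function can do this only if $\lambda^3$ is integrable.

## 3 Convex kinetic energies

### 3.1 A sufficient condition

**Definition 1.** A kinetic energy is *admissible* if $K(p)=\int_0^{\|p\|}c(r)\,dr$, where $c$ is continuously differentiable and non-decreasing, $c(r)=r$ near zero, and $\omega(r)=rc'(r)/c(r)$ is eventually positive, is slowly varying and tends to zero.

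An admissible $K$ is convex and of class $C^2$, and its speed $c$ is slowly varying. For $U\in C^3$ put

$$
\varrho(x)=\frac{\|\nabla^2U(x)\|^2}{F(x)^2}+\frac{\|\nabla^3U(x)\|}{F(x)},\qquad
\Lambda=\limsup_{\|x\|\to\infty}\frac{c\{F(x)\}^2\varrho(x)}{\omega\{F(x)\}},
$$

where derivatives are measured in operator norm.

**Theorem 1.** *Let $U\in C^3$ with $F(x)\to\infty$ as $\|x\|\to\infty$, and let $K$ be admissible. There are constants $\kappa_L>0$, depending only on $L$, such that the chain is geometrically ergodic whenever $\varepsilon^2\Lambda<\kappa_L$ for some $L$ with $\Psi(L)>0$. The bound holds for every $x$, with $V=Ce^{sU}$ for some $s>0$.*

No convexity or symmetry of $U$ is assumed. When $\Lambda=0$ there is no restriction on the tuning, and this can be arranged without knowing $U$. Choose

$$
c(r)=c_\infty\left(1-\frac1{\log\log r}\right)\quad\text{for large }r. \tag{4}
$$

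Then $\omega(r)\sim\{\log r\,(\log\log r)^2\}^{-1}$, which gives the following.

**Corollary 1.** *Let $K$ be admissible and satisfy (4). If $U\in C^3$, $F\to\infty$ and $\varrho=O\{(\log F)^{-1-\eta}\}$ for some $\eta>0$, then the chain is geometrically ergodic for every $\varepsilon$ and every $\Psi$.*

By taking $c_\infty$ large, this $K$ can be made equal to $\|p\|^2/2$ on any prescribed ball.

### 3.2 A necessary condition

Steep growth in one direction is enough to obstruct geometric convergence.

**Definition 2.** A *profile* is a $C^3$ function $u$ on a half-line, with $u',u''>0$, such that $\lambda=u''/u'$ satisfies $\lambda'(t)/\lambda(t)^2\to0$ as $t\to\infty$. The potential has a *wall* with profile $u$ if there are a unit vector $\theta$, a constant $A\ge1$, a $C^1$ function $g$ and, for all large $t$, points $z_t$ with $g(z_t)=t$, such that

$$
U(x)=u\{g(x)\},\qquad \|\nabla g(x)-\theta\|\le A\,\frac{1+\|x-z_t\|}{t}\qquad\text{whenever }\|x-z_t\|\le t/A .
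$$

Profiles grow faster than any power. Examples are $\exp\{(\log t)^2\}$, $\exp(t^\beta)$ for $\beta>0$, and $\exp(e^t)$. The potential $u(\|x\|)$ has a wall with $z_t=t\theta$ and $A=2$.

**Definition 3.** A convex kinetic energy is *balanced* if there is a $b\ge1$ such that $K(p)\le K(q)$ whenever $\|q\|\ge b\max(1,\|p\|)$.

Every convex kinetic energy of the form $k(\|Mp\|)$ or $\sum_ik\{(Mp)_i\}$, with $M$ invertible, is balanced. This covers the Gaussian, relativistic, exponential power and relativistic power families, and every convex choice when $d=1$. No regularity of growth is required.

When $\int^\infty\lambda^3<\infty$, define

$$
S(t)=\left\{\int_t^\infty\lambda(y)^3\,dy\right\}^{-1/2}.
$$

**Theorem 2.** *Let $U$ have a wall with profile $u$, let $K$ be convex and balanced, and put $\ell=\liminf_{t\to\infty}\|\nabla K\circ\nabla U(z_t)\|/t$.*

*(i) Suppose either that $\ell=0$, or that $\Psi$ is supported on $\{1,\dots,L_0\}$ and $\varepsilon\ell<\kappa_0$, where $\kappa_0>0$ depends only on $L_0$, $A$ and $b$. If the chain is geometrically ergodic, then*

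$$
\int^\infty\lambda(t)^3\,dt<\infty\qquad\text{and}\qquad\sup_{\|p\|\le2u'(t)}\|\nabla K(p)\|=O\{S(t)\}.
$$

*(ii) If $\ell=\infty$ and $F(x)\ge u'(\|x\|/A)$ for all large $x$, then the chain is not geometrically ergodic for any $\varepsilon$ or $\Psi$.*

Part (ii) is the instability identified by Livingstone et al. (2019b, Proposition 1), and we adapt their argument to the present hypotheses. Part (i) concerns the numerically stable regime, which their result leaves open.

### 3.3 The integral test

For spherically symmetric targets the two conditions coincide.

**Theorem 3.** *Let $U\in C^3(\mathbb R^d)$ equal $u(\|x\|)$ for large $x$, where $u$ is a profile. The following are equivalent.*

*(a) $\int^\infty(u''/u')^3<\infty$.*

*(b) For some convex balanced $K$ and some $\Psi$ with bounded support, the chain is geometrically ergodic along a sequence of step-sizes tending to zero.*

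*(c) For some convex balanced $K$ with $\|\nabla K\circ\nabla U(x)\|=o(\|x\|)$, the chain is geometrically ergodic for at least one pair $(\varepsilon,\Psi)$.*

*(d) For some admissible $K$ with bounded gradient, the chain is geometrically ergodic for every $\varepsilon$ and every $\Psi$.*

*When these hold, every $K$ as in (b) or (c) satisfies $\|\nabla K\circ\nabla U(x)\|=O\{S(\|x\|)\}$. This order is attained: some admissible $K$ has $\|\nabla K\circ\nabla U(x)\|=S(\|x\|)$ for large $x$ and gives, for each $\Psi$, a geometrically ergodic chain at all sufficiently small $\varepsilon$.*

Lemma B4 shows that $S(t)=o(t)$. So for every profile, a convex balanced $K$ with a linear composite gradient fails at all small step-sizes when $\Psi$ has bounded support. For these potentials $S(\|x\|)$ replaces $\|x\|$ as the growth to aim for.

## 4 Non-convex kinetic energies

We now allow any kinetic energy, and consider $U\in C^2$ with

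$$
\|\nabla^2U(x)\|\le C\{1+F(x)\}. \tag{5}
$$

This is the generalized smoothness condition of Zhang et al. (2020), used by Power (2026) for the random walk Metropolis algorithm. It allows exponential growth, multiple modes, and tails which are steep in some directions and shallow in others. We say that $\pi$ satisfies a *Poincaré inequality* if, for some $C_P<\infty$, $\operatorname{var}_\pi(f)\le C_P\int\|\nabla f\|^2d\pi$ for all bounded Lipschitz $f$.

**Definition 4.** A *sawtooth* kinetic energy is a $C^2$ function $K(p)=k(\|p\|)$ such that $k(r)=(d+1)\log(1+r)+O(1)$ and, for all large integers $n$,

$$
k'(r)=r^{-1/2}\quad\text{on }I_n=[n^2,(n+1)^2-1/n].
$$

To construct one, set $k(r)=2(r^{1/2}-n)+2(d+1)\log n$ on $I_n$ and interpolate across the gaps. It can again be quadratic on any prescribed ball. A simpler oscillating choice is

$$
K(p)=\sum_{i=1}^d\{\log(1+p_i^2)+2(1-\cos p_i)\}, \tag{6}
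$$

whose coordinates can be drawn by rejection from the Cauchy distribution.

**Theorem 4.** *Let $U$ satisfy (5), and fix a sawtooth kinetic energy. The following are equivalent.*

*(a) $\pi$ satisfies a Poincaré inequality.*

*(b) The chain is geometrically ergodic for at least one triple $(K,\varepsilon,\Psi)$.*

*(c) With the sawtooth kinetic energy, the chain is geometrically ergodic for every $\varepsilon$ and every $\Psi$.*

*(d) With the kinetic energy (6), the chain is geometrically ergodic for every $\varepsilon$ and every $\Psi$ with $\Psi(1)>0$.*

A Poincaré inequality implies an exponential moment. Within the class (5), the implication from (b) to (a) therefore sharpens the heavy-tail obstruction of Livingstone et al. (2019b), and the other implications show that there is no further obstruction.

Sufficiency rests on the next result. It uses the property

$$
\sup\{F(y):F(x)\le R,\ \|y-x\|\le R\}<\infty\quad\text{for every }R, \tag{7}
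$$

which follows from (5) by Grönwall's inequality.

**Proposition 2.** *Suppose that (7) holds and that $\pi$ satisfies a Poincaré inequality. The chain is geometrically ergodic if both of the following hold.*

*(M) For each $R$ there are $a,\eta>0$ such that $P(x,dy)\ge\eta\,dy$ on $B_a(x)$ whenever $F(x)\le R$.*

*(D) There is a $\kappa>0$ such that, for each $M$, $\operatorname{pr}(\Delta H\le-M\mid x_0=x)\ge\kappa$ whenever $F(x)$ is sufficiently large.*

**Remark 1.** The proof that (a) implies (c) uses only (7) and the bound $\|\nabla^2U\|\le C(1+F)^{5/4}$. By Lemma B4, both hold for every potential in Theorem 3. These potentials also satisfy $F^2/2-\operatorname{tr}\nabla^2U\to\infty$, which implies a Poincaré inequality (Bakry et al., 2008). So the sawtooth choice succeeds for every profile, on either side of the integral test.

## 5 Examples

### 5.1 Stretched exponential potentials

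Let $U\in C^3$ equal $\exp(\|x\|^\beta)$ for large $x$. Here $\lambda(t)\sim\beta t^{\beta-1}$, so the conditions of Theorem 3 hold exactly when $\beta<2/3$. The largest permissible composite gradient then has order $\|x\|^{1-3\beta/2}$. Since $\varrho=O\{(\log F)^{2-2/\beta}\}$, the single choice (4) covers this whole range.

### 5.2 The Ginzburg–Landau model

The lattice potential studied by Livingstone et al. (2019b) is a positive multiple of $\sum_ix_i^4$ plus a quadratic form. Thus $F$ has order $\|x\|^3$ and $\varrho=O(\|x\|^{-2})$. Corollary 1 applies in both phases of the model. The coordinatewise relativistic kinetic energy is never geometrically ergodic here, as the calculation of Example 1 shows when started from $x=(t,\dots,t)$.

### 5.3 The logarithm of a gamma variable

Let $d=1$ and $U(x)=e^x-\tau x+C$, with $\tau>0$. Then *no convex kinetic energy gives a geometrically ergodic chain, for any $\varepsilon$ or $\Psi$*.

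The right tail is a wall with $\lambda\to1$, so Theorem 2(i) gives the claim when $K'$ is bounded. Otherwise $K(r)/r\to\infty$. Since $U'\ge-\tau$, for fixed $p_0$ and $L$ we have $p_L\le-\varepsilon U'(x)/3$ for large $x$. Hence $K(p_L)/U(x)\to\infty$ and $\bar\alpha(x)\to0$.

On the other hand (5) holds, and every log-concave distribution satisfies a Poincaré inequality (Bakry et al., 2008). So Theorem 4(c) and (d) apply.

### 5.4 Poisson regression

With covariates $w_i$, not all zero, and counts $y_i$, let

$$
U(x)=\sum_{i=1}^n\{\exp(w_i\cdot x)-y_i\,w_i\cdot x\}+\frac{\|x\|^2}{2\sigma^2}+C .
$$

Let $w_1$ have the largest norm $\beta$, and put $\theta=w_1/\beta$. Then $w_i\cdot\theta<\beta$ whenever $w_i\ne w_1$. In a narrow cone about $\theta$, the terms $\exp(w_1\cdot x)$ therefore dominate $U$ and $\nabla U$, with exponentially small relative error. This gives a wall with $u(t)=e^{\beta t}$ and $g=\beta^{-1}\log U$.

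By Theorem 2, a convex balanced $K$ with $\|\nabla K(p)\|=o(\log\|p\|)$ is never geometrically ergodic. One with $\|\nabla K(p)\|=O(\log\|p\|)$ fails at all small step-sizes when $\Psi$ has bounded support.

To check (5), put $v=\sum_iw_i\exp(w_i\cdot x)$. Since $x\cdot v\ge-n$, we have $\|v+x/\sigma^2\|^2\ge\|v\|^2-2n/\sigma^2$, and so $\|v\|\le F+C$. The convex hull of $\{w_i:w_i\cdot x>0\}$ does not contain the origin, and only finitely many such hulls occur. Hence $\sum_i\exp(w_i\cdot x)\le C(1+\|v\|)$, which gives (5). The posterior is log-concave, so Theorem 4(c) and (d) apply.

## 6 Discussion

The results suggest three guidelines. For a potential of polynomial growth, a bounded speed should approach its limit slowly, as in (4). For a super-polynomial profile, the composite gradient should not exceed $S$ in order. Once the integral test fails, as it does for exponential link functions, one should give up convexity of $K$ or change the integrator.

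The conclusions are qualitative. We have not tracked the dependence on dimension, and we do not claim that the oscillating choices are efficient. In steep regions the sawtooth choice takes very short gradient steps, while (6) behaves like a random walk. They serve to identify exactly what kinetic energy choice can achieve.

Two cases are left open for convex $K$ in the setting of Theorem 3. One is that of unbalanced kinetic energies. The other is that of a linear composite gradient when $\varepsilon L$ is not small, so that a trajectory can cross the centre of the space and reach the opposite wall.

## Appendix A. Proofs of the main results

### Proof of Proposition 1

By (1),

$$
D(p_{j+1},q_j)-D(p_j,q_j)=K(p_{j+1})-K(p_j)+\tfrac12(x_{j+1}-x_j)\cdot\{\nabla U(x_j)+\nabla U(x_{j+1})\}.
$$

Adding $T(x_j,x_{j+1})$ and summing proves (i).

For (ii), apply (2) to the centred indicator of a ball $B$. By reversibility, $\gamma\pi(B)\{1-\pi(B)\}\le2\int_B\bar\alpha\,d\pi$. The function $\bar\alpha$ is continuous by dominated convergence, so shrinking $B$ to a point gives $\bar\alpha\ge\gamma/2$. ∎

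### Proof of Theorem 1

Take $\kappa_L=(1-\log2)/C_L$, with $C_L$ from Lemma B3, and fix $L$ as in the statement.

*Drift.* Let $V=e^{sU}$ with $0<s\le1/2$, and write $\Delta U$ for the proposed change in potential. Then $PV/V$ is the expectation of $Y=1+\alpha(e^{s\Delta U}-1)$. If $\Delta U>0$, then $e^{s\Delta U}-1\le2se^{\Delta U/2}$ and $\alpha\le e^{-\Delta H/2}\le e^{\{K(p_0)-\Delta U\}/2}$. So for any number of steps

$$
0\le Y\le1+2se^{K(p_0)/2}.
$$

The right-hand side is $\nu$-integrable because $K$ grows at least linearly.

For our $L$ and any fixed $p_0$, Lemma B3 gives $\Delta H<0$ for large $x$, and $\|p_L\|\to\infty$. Thus $\alpha=1$ eventually and $\Delta U\le K(p_0)-K(p_L)\to-\infty$, so $Y\to0$. By dominated convergence,

$$
\limsup_{\|x\|\to\infty}\frac{PV(x)}{V(x)}\le\{1-\Psi(L)\}\{1+2s\,\nu(e^{K/2})\},
$$

which is less than one for small $s$. Moreover $PV/V$ is bounded.

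*Small sets.* Let $x$ range over a closed ball and let $\|p_0\|=r\to\infty$. The last assertion of Lemma B2 and induction on $j\le L-1$ give $\|x_j\|=O\{c(r)\}$ and $q_j=p_0+o(r)$, uniformly. Hence

$$
x_L-x=L\varepsilon c(r)\{p_0/r+o(1)\}.
$$

Fix a large $r\ge1$. Lemma B1 applies with $a=L\varepsilon c(r)/2$, its other hypotheses following from smoothness and compactness. So $P(x,dy)\ge\eta\,dy$ on $B_a(x)$, uniformly over the ball. Chaining this bound shows that the chain is Lebesgue-irreducible and aperiodic, and that compact sets are small.

An irreducible aperiodic chain satisfying a geometric drift condition towards a small set obeys the stated bound (Meyn & Tweedie, 1993, Theorems 15.0.1 and 16.0.1). ∎

### Proof of Theorem 2

Put $m(r)=K(r\theta)/r$.

(i) Suppose that the chain is geometrically ergodic. If $\ell=0$, use Proposition 1 to choose $L_0$ with $\Psi(L>L_0)<\inf\bar\alpha$. Otherwise take the given $L_0$. Let $\kappa\le1$ and $B$ be as in Lemma B6, and set $\kappa_0=\kappa/(4b)$.

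Condition (B2) must fail for all large $t$. Otherwise Lemma B6 and dominated convergence would give $\inf\bar\alpha\le\Psi(L>L_0)$. Define $t_n$ by $\varepsilon u'(t_n)=B^{2n}$, and put

$$
\delta_n=\varepsilon m(B^{2n-1}),\qquad\lambda_n=\lambda(t_n),\qquad y_n=\delta_n/t_n .
$$

The failure of (B2) at $t_n$ says that, for large $n$,

$$
\frac{\delta_{n+1}}{\delta_n}>1+\kappa\min(1,\delta_n^2\lambda_n^2)-\frac{1+\delta_n}{t_n}. \tag{A1}
$$

The sequence $\delta_n$ is non-decreasing and eventually positive. By Lemma B4, $t_{n+1}/t_n\to1$, $\lambda_{n+1}/\lambda_n\to1$ and $t_n\lambda_n\to\infty$.

Given $t$, let $n$ be the largest integer with $B^{2n-1}\le u'(t)/(2b)$. Then $t_n/t\to1$. Since $F(z_t)\sim u'(t)$, Lemma B5 gives $\delta_n\le b\varepsilon\|\nabla K\circ\nabla U(z_t)\|$. Therefore

$$
\liminf_n y_n\le b\varepsilon\ell<\kappa/4. \tag{A2}
$$

*Step 1: eventually $y_n<\kappa/4$ and $\delta_n\lambda_n<1$.* Let $n$ be large. If $\delta_n\lambda_n\ge1$ and $y_n\le\kappa/2$, then (A1) gives $\delta_{n+1}\ge(1+\kappa/3)\delta_n$, and hence

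$$
\delta_{n+1}\lambda_{n+1}\ge1,\qquad y_{n+1}\ge(1+\kappa/4)y_n. \tag{A3}
$$

Suppose that $y_n\ge\kappa/4$. Then $\delta_n\lambda_n=y_nt_n\lambda_n\ge1$. It follows that $y_{n+1}\ge\kappa/4$, by (A3) if $y_n\le\kappa/2$ and by monotonicity of $\delta_n$ otherwise. Induction now contradicts (A2). So $y_n<\kappa/4$ for all large $n$. If $\delta_n\lambda_n\ge1$ for one large $n$, then (A3) could be iterated indefinitely and $y_n$ would be unbounded. This proves the claim.

*Step 2: summation.* Fix a large $N$. Call $n\ge N$ regular if $(1+\delta_n)/t_n\le\kappa\delta_n^2\lambda_n^2/2$. For regular $n$, (A1) and Step 1 give $\delta_{n+1}\ge\delta_n(1+\kappa\delta_n^2\lambda_n^2/2)$, so

$$
\delta_n^{-2}-\delta_{n+1}^{-2}\ge\kappa\lambda_n^2/4 .
$$

Also $\int_{t_n}^{t_{n+1}}\lambda^3\sim2\lambda_n^2\log B$, because $\int_{t_n}^{t_{n+1}}\lambda=2\log B$. By telescoping, the regular intervals contribute at most $C\delta_N^{-2}$ to $\int_{t_N}^\infty\lambda^3$.

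On every other interval $\lambda(t)^2\le C/(\delta_Nt)$, since $\delta_n\ge\delta_N$ is bounded away from zero. These intervals contribute at most

$$
C\delta_N^{-3/2}\int_{t_N}^\infty t^{-3/2}\,dt=2C\delta_N^{-2}y_N^{1/2}\le2C\delta_N^{-2}.
$$

The constants do not depend on $N$. So the integral is finite and $\delta_N\le CS(t_N)$.

Finally, given $t$, take the least $N$ with $B^{2N-1}\ge4bu'(t)$. Lemma B5 bounds the supremum in the theorem by $2b\delta_N/\varepsilon$, and $S(t_N)\sim S(t)$ by Lemma B4.

(ii) Let $X$ be the inverse of $u'$, which is slowly varying by Lemma B4. Since $\ell=\infty$, Lemma B5 gives $m(r)/X(r)\to\infty$, and then $\|\nabla K(p)\|/X(\|p\|)\to\infty$ as $\|p\|\to\infty$.

Fix $p_0$, start at $z_t$ with $t$ large, and put $h=\varepsilon u'(t)$. We claim that $\|q_j\|\ge\max\{\varepsilon F(x_j)/4,h/8\}$ for every $j$. This is clear for $j=0$. If it holds for $j$, then

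$$
\|x_j\|\le AX(4\|q_j\|/\varepsilon)\le2AX(\|q_j\|),\qquad\varepsilon\|\nabla K(q_j)\|\ge4AX(\|q_j\|).
$$

So $\|x_{j+1}\|\ge2AX(\|q_j\|)$, and

$$
F(x_{j+1})\ge u'\{2X(\|q_j\|)\}\ge4\|q_j\|/\varepsilon .
$$

By (1), this proves the claim for $j+1$ and also gives $\|p_{j+1}\|\ge\|q_j\|$.

Thus $\|p_L\|\ge h/8$, and $K(p_L)\ge\{h/(8b)\}\,m\{h/(8b)\}$. This is of larger order than $tu'(t)$, whereas $U(z_t)=u(t)=O\{tu'(t)\}$. Hence $\Delta H\to\infty$ for every $p_0$ and $L$, and Proposition 1 applies. ∎

### Proof of Theorem 3

Admissible kinetic energies are convex and balanced, so (d) implies (b) and (c). Under (c), Theorem 2(i) applies with $\ell=0$. Under (b), Theorem 2(ii) shows that $\ell<\infty$, and Theorem 2(i) then applies at a small enough step-size. Either way we obtain (a) and the bound on the composite gradient.

Now assume (a). Differentiating $u(\|x\|)$ and using $t\lambda\to\infty$ and $u'''\sim\lambda^2u'$ gives $\varrho=O(\lambda^2)$ at $t=\|x\|$. Define $c$ at large arguments by one of

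$$
c\{u'(t)\}=S(t),\qquad c\{u'(t)\}=1-1/S(t),
$$

and extend it to $[0,\infty)$ as in Definition 1. In the first case $\omega\{u'(t)\}=\lambda^2S^2/2$, and in the second $\omega\{u'(t)\}\sim\lambda^2S/2$. By Lemma B4 both choices are admissible. The first has $\Lambda<\infty$. The second has bounded speed and $\Lambda=0$, because $S\to\infty$. Theorem 1 gives the final assertion and (d). ∎

### Proof of Proposition 2

We transfer the Poincaré inequality by smoothing, a method developed by Andrieu & Power (2026). Here it is used only where the gradient is moderate, and (D) controls the rest of the space.

Condition (M) gives irreducibility, so it suffices to prove (2). Let $f$ be bounded with $\pi(f)=0$. Fix $M$, to be chosen below. Take $R$ such that (D) holds when $F>R$ and $G=\{F\le R\}$ is non-empty.

*The steep region.* On the event $\{F(x)>R,\ \Delta H\le-M\}$ the proposal is accepted, and $e^{-H(x,p_0)}\le e^{-M}e^{-H(x_L,p_L)}$. Integrate the inequality $f(x)^2\le2\{f(x)\pm f(x_L)\}^2+2f(x_L)^2$ over this event. By volume preservation,

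$$
\kappa\int_{G^c}f^2\,d\pi\le2\mathcal E_\pm(f)+2e^{-M}\|f\|_\pi^2. \tag{A4}
$$

*The form $\mathcal E_-$.* By (7), $F$ is bounded by some $R'$ within distance $2$ of $G$. Take $a\le1$ and $\eta$ from (M) at level $R'$. Let $N$ be the set of points within distance $1$ of $G$, and put

$$
J(x)=\int_{B_a(x)}\{f(y)-f(x)\}^2dy .
$$

Then $\int_NJ\,d\pi\le\mathcal E_-(f)/\eta$.

Let $\phi$ be a smooth probability density supported in $B_a(0)$. Since $\int\nabla\phi=0$, the Cauchy–Schwarz inequality gives $(\phi*f-f)^2+\|\nabla(\phi*f)\|^2\le C_RJ$. Set $\chi=\{1-\operatorname{dist}(\cdot,G)\}_+$ and $\tilde f=\chi\,(\phi*f)$, which is bounded and Lipschitz. Almost everywhere $\|\nabla\chi\|\le1_{N\setminus G}$. So each of $(\tilde f-f)^2$ and $\|\nabla\tilde f\|^2$ is at most $C_RJ1_N+2f^21_{G^c}$. By the Poincaré inequality and (A4),

$$
\|f\|_\pi^2\le2\operatorname{var}_\pi(\tilde f)+2\|f-\tilde f\|_\pi^2\le C_R\mathcal E_-(f)+\frac{8(1+C_P)e^{-M}}{\kappa}\|f\|_\pi^2 .
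$$

The last coefficient does not involve $R$. Choose $M$ to make it at most $1/2$.

*The form $\mathcal E_+$.* For $x\in G$ and $y,z\in B_{a/2}(x)$, write

$$
2f(x)=\{f(x)+f(y)\}-\{f(y)+f(z)\}+\{f(z)+f(x)\}.
$$

The density of $\pi$ is comparable at these three points, and (M) applies to each pair. Squaring and integrating against $\pi(dx)\,dy\,dz$ gives $\int_Gf^2d\pi\le C_R\mathcal E_+(f)$. Together with (A4) and our choice of $M$, this proves (2). ∎

### Proof of Theorem 4

Clearly (c) and (d) each imply (b). Proposition 2 and Lemma B7 show that (a) implies (c).

*(a) implies (d).* For (6), $\partial_iK=2p_i/(1+p_i^2)+2\sin p_i$. This function is $4$-Lipschitz, and its range on any interval of length $2\pi$ contains $[-1,1]$. So for $L=1$ and every $x$, the map $p_0\mapsto x_1$ is $4\varepsilon$-Lipschitz and the image of $[0,2\pi]^d$ contains $B_\varepsilon(x)$. Momenta in this cube therefore produce a proposal measure which dominates a fixed multiple of Lebesgue measure on $B_\varepsilon(x)$.

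If $F(x)\le R$, then $\Delta H$ is uniformly bounded for these proposals, by (7). This gives (M).

By (5) there is an $a\le\varepsilon$ such that $\|\nabla U(y)-\nabla U(x)\|\le F(x)/4$ on $B_a(x)$ whenever $F(x)\ge1$. Suppose that $a/2<\|y-x\|<a$ and that $y-x$ makes an angle of at most $60^\circ$ with $-\nabla U(x)$. Then $U(y)-U(x)\le-aF(x)/8$, while $K(p_1)=O\{\log F(x)\}$ as $F(x)\to\infty$. This gives (D), and Proposition 2 applies.

*(b) implies (a).* Let $f$ be bounded and Lipschitz with $\pi(f)=0$, and put $I=\int\|\nabla f\|^2d\pi$. For compactly supported Lipschitz $\psi$, integration by parts gives

$$
\int\psi^2(F^2-\operatorname{tr}\nabla^2U)\,d\pi=2\int\psi\,\nabla\psi\cdot\nabla U\,d\pi\le\frac12\int\psi^2F^2d\pi+2\int\|\nabla\psi\|^2d\pi .
$$

By (5), $\operatorname{tr}\nabla^2U\le F^2/4+C$. Applying the display to cutoffs of $f$ and using Fatou's lemma yields

$$
\int_{F>R}f^2d\pi\le CR^{-2}(I+\|f\|_\pi^2). \tag{A5}
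$$

Call $(x,p,L)$ good if $F(x)\le R$, $\|p\|\le R$ and $L\le R$, and bad otherwise. By (7), local boundedness of $\nabla K$ and induction in (1), there is a $D_R$ such that $\|x_L-x\|\le D_R$ for every good triple.

Let $\phi$ be a smooth probability density supported in the unit ball. Define $\tilde f=\phi*f$ within distance $D_R$ of $G=\{F\le R\}$, and $\tilde f=f$ elsewhere. We have

$$
(\phi*f-f)^2(x)\le\int\phi(y)\int_0^1\|\nabla f(x-sy)\|^2\,ds\,dy,
$$

and, for $x\in G$,

$$
\sup_{\|y-x\|\le D_R}\{\tilde f(y)-\tilde f(x)\}^2\le C_R\int_{B_{D_R+1}(x)}\|\nabla f(y)\|^2dy .
$$

By (7), the density of $\pi$ varies by a bounded factor over bounded distances near $G$. Integrating these inequalities therefore gives

$$
\|\tilde f-f\|_\pi^2+\int_G\sup_{\|y-x\|\le D_R}\{\tilde f(y)-\tilde f(x)\}^2\,\pi(dx)\le C_RI. \tag{A6}
$$

With $Z=\iint e^{-H}$,

$$
\mathcal E_-(\tilde f)=\frac1Z\sum_L\Psi(L)\iint\{\tilde f(x_L)-\tilde f(x)\}^2\min\{e^{-H(x,p)},e^{-H(x_L,p_L)}\}\,dx\,dp .
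$$

The integrand is invariant under the involution $(x,p)\mapsto(x_L,-p_L)$. By (A6), the part where at least one endpoint is good is at most $2C_RI$. The part where both are bad is at most $4E\{\tilde f(x)^21_{\rm bad}\}$, the expectation being under $\pi\otimes\nu\otimes\Psi$. By (A5) and (A6), this is at most $C_RI+\eta_R\|f\|_\pi^2$, where

$$
\eta_R=8\{CR^{-2}+\nu(\|p\|>R)+\Psi(L>R)\}\to0\qquad(R\to\infty).
$$

Now (2) gives

$$
\|f\|_\pi^2\le\frac2\gamma\mathcal E_-(\tilde f)+2\|f-\tilde f\|_\pi^2\le C_RI+\frac{2\eta_R}\gamma\|f\|_\pi^2 .
$$

Taking $R$ large proves (a). ∎

## Appendix B. Technical results

The use of topological degree in the first lemma follows Durmus et al. (2020).

**Lemma B1.** *Let $\Psi(L)>0$ and $a,r>0$. Suppose that, uniformly for $x$ in a set $G$, the map $\Phi_x(p_0)=x_L-x$ is Lipschitz and $\Delta H$ is bounded above on $\{\|p_0\|\le r\}$. Suppose also that $\|\Phi_x(p_0)-2ap_0/r\|\le a$ when $\|p_0\|=r$. Then there is an $\eta>0$ such that $P(x,dy)\ge\eta\,dy$ on $B_a(x)$ for all $x\in G$.*

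*Proof.* On the sphere $\|p_0\|=r$, the linear homotopy between $\Phi_x$ and $p_0\mapsto2ap_0/r$ avoids $B_a(0)$. So $\Phi_x$ has degree one at each point of $B_a(0)$, and its image contains that ball. If $M$ is the Lipschitz constant, the preimage in $B_r(0)$ of a Borel set $E\subset B_a(0)$ has volume at least $M^{-d}\operatorname{vol}(E)$. Both $\alpha$ and the density of $\nu$ are bounded below there. ∎

In the next two lemmas, $U$ and $K$ are as in Theorem 1 and $\Lambda<\Lambda'<\infty$. Without arguments, $F$, $c$ and $\omega$ denote $F(x)$, $c\{F(x)\}$ and $\omega\{F(x)\}$.

**Lemma B2.** *Fix $R>0$. As $\|x\|\to\infty$, $F(y)/F\to1$ uniformly over $\|y-x\|\le Rc$, and eventually on this ball*

$$
\|\nabla^2U(y)\|\le F(\Lambda'\omega)^{1/2}/c,\qquad\|\nabla^3U(y)\|\le F\Lambda'\omega/c^2 .
$$

*Moreover $\sup\{F(y):\|y\|\le Rc(r)\}=o(r)$ as $r\to\infty$.*

*Proof.* If $F(y)\in[F/2,2F]$, then $\|y\|$ is large. By slow variation, $\|\nabla^2U(y)\|=O(F\omega^{1/2}/c)=o(F/c)$. Along a segment of length $Rc$ from $x$, the value $F(y)$ can thus change by only $o(F)$ before leaving this interval, so it never leaves. The derivative bounds follow from the definition of $\Lambda$.

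If the last assertion failed, there would be an $\eta>0$ and, by continuity, points $y$ with $\|y\|\le Rc(r)$ and $F(y)=\eta r$ for arbitrarily large $r$. The origin lies within $2Rc(\eta r)$ of such a point. The first assertion would give $F(0)\sim\eta r$, which is impossible. ∎

**Lemma B3.** *Fix $L$ and $p_0$. As $\|x\|\to\infty$, $\|p_L\|\to\infty$ and*

$$
\limsup\frac{\Delta H}{\varepsilon Fc\,\omega}\le-(1-\log2)+C_L\varepsilon^2\Lambda,
$$

*where $C_L>0$ depends only on $L$.*

*Proof.* Put $h=\varepsilon F$, $\theta=\nabla U(x)/F$ and $\tau=2L\varepsilon(\Lambda'\omega)^{1/2}$. Then $\tau\to0$, and $h\tau\to\infty$ by slow variation. By Lemma B2, $\|\nabla U(y)-F\theta\|\le F\tau$ when $\|y-x\|\le2L\varepsilon c$. Induction in (1) shows that, for large $x$, every step has length at most $2\varepsilon c$ and

$$
\left\|\frac{q_j}{(j+1/2)h}+\theta\right\|\le2\tau,\qquad\left\|\frac{p_{j+1}}{(j+1)h}+\theta\right\|\le2\tau\qquad(0\le j<L). \tag{B1}
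$$

We estimate the terms of (3). The error bound for the trapezoidal rule gives

$$
|T(x_j,x_{j+1})|\le\frac{(2\varepsilon c)^3}{12}\,\frac{F\Lambda'\omega}{c^2}\le\varepsilon^2\Lambda'hc\,\omega .
$$

Next, $D=D_1+D_2$, where

$$
D_1(p,q)=\int_{\|q\|}^{\|p\|}\{c(r)-c(\|q\|)\}\,dr,\qquad D_2(p,q)=c(\|q\|)\left(\|p\|-\frac{p\cdot q}{\|q\|}\right)\ge0 .
$$

By (B1) the angle between $p_{j+1}$ and $q_j$ is $O(\tau)$. Hence $D_2(p_{j+1},q_j)\le C_L\varepsilon^2\Lambda'hc\,\omega$. The terms $-D_2(p_j,q_j)$ can be dropped.

Since $\omega$ is slowly varying and tends to zero,

$$
c(sh)-c(s'h)=c\,\omega\{\log(s/s')+o(1)\}
$$

locally uniformly in $s,s'>0$. So for $i\in\{j,j+1\}$ with $i\ge1$,

$$
\frac{D_1(p_i,q_j)}{hc\,\omega}\to\int_{j+1/2}^{i}\log\frac{s}{j+1/2}\,ds .
$$

For $i=j=0$, the same integral is a lower bound for the limit inferior. Indeed, $c$ is non-decreasing, so replacing $\|p_0\|$ by $\eta h$ with $\eta<1/2$ can only reduce $D_1(p_0,q_0)$ for large $x$, and we may then let $\eta\to0$.

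After division by $hc\,\omega$, the $D_1$ terms of (3) therefore have limit superior at most

$$
\sum_{j=0}^{L-1}\int_j^{j+1}\log\frac{s}{j+1/2}\,ds .
$$

The first summand is $\log2-1$, and the others are negative by Jensen's inequality. Letting $\Lambda'\downarrow\Lambda$ completes the proof. ∎

**Lemma B4.** *Let $u$ be a profile.*

*(i) $t\lambda(t)\to\infty$, $u'(2t)/u'(t)\to\infty$, $u'$ grows faster than any power, $u'''\sim\lambda^2u'$, and $\lambda=o\{(u')^\eta\}$ for every $\eta>0$.*

*(ii) Regarded as functions of $r=u'(t)$, both $t$ and $\lambda$ are slowly varying. If $\int^\infty\lambda^3<\infty$, then so is $S$, and $\lambda S\to0$. In particular $S(t)=o(t)$.*

*(iii) For large $t$ and $0<\delta\le t/2$,*

$$
\frac\delta2\{u'(t)+u'(t-\delta)\}-\{u(t)-u(t-\delta)\}\ge\frac{\delta u'(t)}{128}\min\{1,\delta^2\lambda(t)^2\}.
$$

*Proof.* Since $(1/\lambda)'\to0$, we have $t\lambda\to\infty$. As $\lambda=(\log u')'$, the growth statements for $u'$ follow. Also $u'''=(\lambda^2+\lambda')u'$. With $s=\log u'(t)$,

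$$
\frac{d\log t}{ds}=\frac1{t\lambda}\to0,\qquad\frac{d\log\lambda}{ds}=\frac{\lambda'}{\lambda^2}\to0 .
$$

This proves the rest of (i) and the first part of (ii). In this variable $S^{-2}=\int_s^\infty\lambda^2\,ds'$, so Fatou's lemma gives $(\lambda S)^{-2}\to\infty$. Then $d\log S/ds=\lambda^2S^2/2\to0$.

The left-hand side in (iii) equals $\frac12\int_0^\delta y(\delta-y)u'''(t-y)\,dy$, and the integrand is non-negative. Uniformly for $0\le y\le1/\lambda(t)$, we have $\lambda(t-y)\sim\lambda(t)$ and $u'(t-y)\ge\{e^{-1}+o(1)\}u'(t)$. So $u'''(t-y)\ge\lambda(t)^2u'(t)/4$ there. Restricting the integral to $y\le\min\{\delta,1/\lambda(t)\}/2$ gives the bound. ∎

In the next two lemmas, $U$ and $K$ are as in Theorem 2. The function $m(r)=K(r\theta)/r$ is non-decreasing and eventually positive.

**Lemma B5.** *For large $r$, $\|\nabla K(p)\|\le2b\,m(2br)$ if $\|p\|\le r$, and $\|\nabla K(p)\|\ge m(r/b)/b$ if $\|p\|\ge r$.*

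*Proof.* Let $\|p\|\le r$ and let $w$ be a unit vector. By convexity and balance, $r\,w\cdot\nabla K(p)\le K(p+rw)\le K(2br\theta)$. For the lower bound, $\|p\|\,\|\nabla K(p)\|\ge K(p)\ge K(\|p\|\theta/b)$. ∎

**Lemma B6.** *Fix $L_0$ and let $B=8bL_0$. For large $t$ put*

$$
h=\varepsilon u'(t),\qquad\mu=m(h/B),\qquad\delta=\varepsilon\mu,\qquad\zeta=\frac{m(Bh)}{\mu}-1+\frac{1+\delta}{t}.
$$

*There is a $\kappa\in(0,1]$, depending only on $L_0$, $A$ and $b$, with the following property. If $t\to\infty$ along a sequence on which*

$$
\zeta\le\kappa\min\{1,\delta^2\lambda(t)^2\}, \tag{B2}
$$

*then $\Delta H\to\infty$ for the trajectory started at $(z_t,p_0)$, for every fixed $p_0$ and every $L\le L_0$.*

*Proof.* All implied constants depend only on $L_0$, $A$ and $b$. We take $\kappa$ small in terms of these, and $t$ so large that $\|p_0\|\le h/t\le\zeta h$.

*The kinetic energy near the ray.* By Lemma B5, $\|\nabla K\|\le2b\,m(Bh)\le4b\mu$ on the ball of radius $4L_0h$. Suppose that

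$$
q=-\sigma\theta+w,\qquad h/2\le\sigma\le L_0h,\qquad\|w\|=O(\zeta h). \tag{B3}
$$

For $s\in\{1/2,1,3/2\}$ we have $s\sigma\in[h/B,Bh]$. By monotonicity of $m$, evenness of $K$ and the gradient bound, $K(-s\sigma\theta+w)=s\sigma\mu+O(\zeta h\mu)$. Convexity gives

$$
K(q)-K(q+\sigma\theta/2)\le-\frac\sigma2\,\theta\cdot\nabla K(q)\le K(q-\sigma\theta/2)-K(q).
$$

It follows that

$$
K(q)=\sigma\mu\{1+O(\zeta)\},\qquad-\theta\cdot\nabla K(q)=\mu\{1+O(\zeta)\}. \tag{B4}
$$

*The trajectory.* Write $g_j=g(x_j)$, so that $g_0=t$. We show by induction that for $j<L_0$

$$
\|x_{j+1}-x_j\|\le4b\delta,\qquad g_j-g_{j+1}=\delta\{1+O(\zeta)\}\in[\delta/2,2\delta]. \tag{B5}
$$

Since $\delta\le\kappa t$, the ball of radius $4bL_0\delta$ about $z_t$ lies in the region of Definition 2, and $\nabla g=\theta+O(\zeta)$ on it. If (B5) holds for all earlier steps, then $x_0,\dots,x_j$ lie in this ball and $t/2\le g_i\le t$ for $i\le j$. Thus $\nabla U(x_i)=u'(g_i)\{\theta+O(\zeta)\}$, with $0<u'(g_i)\le u'(t)$. So $q_j$ has the form (B3), with

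$$
\sigma=\varepsilon\Big\{\tfrac12u'(t)+\sum_{i=1}^ju'(g_i)\Big\}.
$$

The gradient bound gives the first part of (B5). Integrating $\nabla g$ along the step and using (B4) gives the second.

*The energy.* In the same way $p_L$ has the form (B3), with $\sigma=\varepsilon\sum_{j<L}\{u'(g_j)+u'(g_{j+1})\}/2$. By (B4) and (B5),

$$
K(p_L)=\sum_{j<L}(g_j-g_{j+1})\frac{u'(g_j)+u'(g_{j+1})}2+O\{\zeta\delta u'(t)\}.
$$

The sum is a trapezoidal approximation to $u(t)-u(g_L)=U(x_0)-U(x_L)$. Each interval contributes a non-negative excess, because $u'$ is convex on $[t/2,t]$. Applying Lemma B4(iii) to the first interval, whose length is at least $\delta/2$, gives

$$
\Delta H\ge\delta u'(t)\left[\frac{\min\{1,\delta^2\lambda(t)^2\}}{1024}-C\zeta\right]-K(p_0).
$$

For small $\kappa$, (B2) makes the bracket at least $\zeta\ge1/t$. Since $\delta$ is bounded away from zero and $u'(t)/t\to\infty$, the result follows. ∎

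**Lemma B7.** *Let $U\in C^2$ satisfy (7) and $\|\nabla^2U\|\le C(1+F)^{5/4}$. For a sawtooth kinetic energy, (M) and (D) hold for every $\varepsilon$ and $\Psi$.*

*Proof.* Fix $L$ with $\Psi(L)>0$.

*Condition (M).* Let $F(x)\le R$. By (7), $F\le R'$ on $B_1(x)$, with $R'$ independent of $x$. Take $\|p_0\|=r=n^2+n$ with $n$ large. By induction, for $j<L$ we have $x_j\in B_1(x)$, $\|q_j-p_0\|\le L\varepsilon R'$ and $\|q_j\|\in I_n$, and each step has length at most $\varepsilon/n$. So

$$
x_L-x=L\varepsilon r^{-1/2}\{p_0/r+o(1)\}
$$

uniformly as $n\to\infty$. Fix a large $n$.

For $\|p_0\|\le r$, (7) and induction in (1) bound the displacements, gradients and momenta along the trajectory, uniformly in $x$. The Hessians of $U$ and $K$ along the trajectory are then bounded too. So $p_0\mapsto x_L$ is uniformly Lipschitz on this ball, and $\Delta H$ is uniformly bounded. Lemma B1 applies with $a=L\varepsilon r^{-1/2}/2$.

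*Condition (D).* Let $F=F(x)\to\infty$ and $\|p_0\|\le1$. All estimates below are uniform in $x$ and $p_0$. Let $\bar x_j$, $\bar q_j$ and $\bar p_j$ solve (1) with $\nabla K(q)$ replaced by $v(q)=q/\|q\|^{3/2}$.

Arguing as in Lemma B2, on any ball of radius $O(F^{-1/2})$ about $x$ we have $\|\nabla^2U\|=O(F^{5/4})$ and $\nabla U=\nabla U(x)+O(F^{3/4})$. By induction the points $\bar x_j$ stay in such a ball, and

$$
\bar q_j=-(j+\tfrac12)\varepsilon\nabla U(x)+O(F^{3/4}).
$$

Consequently

$$
U(\bar x_L)-U(x)=-\{1+o(1)\}(\varepsilon F)^{1/2}\sum_{j<L}(j+\tfrac12)^{-1/2},\qquad K(\bar p_L)=O(\log F). \tag{B6}
$$

It remains to show that this trajectory usually coincides with the true one. The derivative of $v$ is $O(F^{-3/2})$ near each $\bar q_j$. Comparing the initial momenta $p_0$ and $0$, a second induction gives

$$
\bar x_j(p_0)-\bar x_j(0)=O(F^{-3/2}),\qquad\bar q_j(p_0)-\bar q_j(0)=p_0+O(F^{-1/4}).
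$$

Hence $\|\bar q_j(p_0)\|=\|\bar q_j(0)\|+\theta_j\cdot p_0+o(1)$, where $\theta_j=\bar q_j(0)/\|\bar q_j(0)\|$.

The gaps between the intervals $I_n$ have lengths tending to zero and spacings tending to infinity. So the set of $p_0$ in the unit ball for which some $\|\bar q_j\|$ falls in a gap is covered by $L$ slabs of vanishing width. Its $\nu$-measure tends to zero.

For every other $p_0$ in the unit ball, $\nabla K(\bar q_j)=v(\bar q_j)$ for all $j<L$. The two trajectories then coincide, and (B6) gives $\Delta H\to-\infty$ uniformly. Thus (D) holds with $\kappa=\Psi(L)\,\nu\{B_1(0)\}/2$. ∎
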